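# Truncated Gaussians and the Limits of List Global Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the list global stability of Gaussians (Afzali, Ashtiani and Liaw, 2025) survives conditioning on a known set. On the line it always does, even in the agnostic setting. In the plane it can fail completely. For a suitable bounded open set, no sample size, list size or positive success probability allows any accuracy better than the trivial one.

This class is privately learnable. Hence privacy does not imply global stability in density estimation, even for an exponential family with four parameters. We also show that private learners for this class need unboundedly many random bits. When the natural parameters are bounded by $R$, the worst-case cost of list global stability is $(\log^*R)^{\Theta(1)}$. Our upper bounds extend to general exponential families.

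## 1 Introduction

In density estimation, a learner sees i.i.d. samples from an unknown distribution $g$ and must approximate it in total variation distance $d_{\rm TV}$, competing with the best member of a known class $\mathcal F$. One way to make such a learner differentially private is to make it *stable* first. If independent runs produce exactly the same candidate, a private vote can detect it. Afzali, Ashtiani and Liaw (2025), henceforth AAL, learned Gaussian mixtures privately in this way. They used the following adaptation of a notion of Ghazi et al. (2021a,b).

**Definition 1.1 (List global stability).** Let $\mathcal A$ be a possibly randomized algorithm that maps $m$ samples to a list of at most $L$ distributions. It is a *$(C,\alpha)$-accurate $(m,\rho,L)$-list-globally-stable learner* for $\mathcal F$ if for every distribution $g$ there is a distribution $\tilde g$ with
$$\Pr_{S\sim g^m}[\tilde g\in\mathcal A(S)]\ge\rho\qquad\text{and}\qquad d_{\rm TV}(\tilde g,g)\le C\cdot d_{\rm TV}(g,\mathcal F)+\alpha .$$
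If this is required only for $g\in\mathcal F$, we call the learner *realizable* and *$\alpha$-accurate*.

The requirement looks mild, since the list may be enormous and may consist mostly of useless candidates. In binary classification it loses no generality: a class is privately learnable exactly when it has a globally stable learner (Bun et al., 2020; Alon et al., 2022). For densities, Afzali et al. (2026) recently showed that every learnable class on a standard Borel space is privately learnable, and they proved an agnostic analogue. Their runs agree because they share randomness, so their argument does not give list global stability.

### 1.1 Stability of truncated Gaussians

For $X\subseteq\mathbb R^d$ of positive Lebesgue measure, let $\mathcal G_d(X)$ be the class of Gaussians $\mathcal N(\mu,\Sigma)$ conditioned on $X$. The learner knows $X$.

AAL show that $\mathcal G_d(\mathbb R^d)$ is list globally stable by combining a robust compression scheme with a locally small cover. Both ingredients use the affine symmetry of Gaussians, which truncation destroys. However, $\mathcal G_d(X)$ is still an exponential family, and it is agnostically learnable with $O(d^2/\alpha^2)$ samples for every $X$. This suggests a question.

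> Do Gaussians remain list globally stable after truncation to a known set? More generally, is every exponential family list globally stable?

### 1.2 Our contributions

The answer is negative from dimension two on.

**Theorem 1.2 (Impossibility).** For every $d\ge2$ there is a bounded open set $X\subset\mathbb R^d$ with the following property. For all $m,L\in\mathbb N$, $\rho>0$ and $\alpha<1$, the class $\mathcal G_d(X)$ has no realizable $\alpha$-accurate $(m,\rho,L)$-list-globally-stable learner. This holds already for axis-aligned Gaussians.

For $d=2$ the hard class has four parameters, and it is privately learnable by the theorem of Afzali et al. (2026). So the equivalence between privacy and global stability fails for parametric density estimation. The failure also restricts the private learners themselves.

**Corollary 1.3 (Privacy needs unbounded randomness).** Let $X$ be as in Theorem 1.2 and let $\alpha<1$. Let $\mathcal A$ be an $(\varepsilon,\delta)$-DP algorithm on $n$ samples, with $\delta\le1/(10n)$, whose randomness consists of fair coin flips. Suppose that for every $g\in\mathcal G_d(X)$ its output is within $\alpha$ of $g$ with probability at least $1/2$. Then its expected number of coin flips is unbounded over $g\in\mathcal G_d(X)$.

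The dimension in Theorem 1.2 cannot be lowered.

**Theorem 1.4 (Two parameters).** Every exponential family with at most two parameters has a $(3,\alpha)$-accurate $(O(\alpha^{-4}),\,0.91,\,\mathrm{poly}(1/\alpha))$-list-globally-stable learner. In particular, this holds for $\mathcal G_1(X)$, with constants independent of $X$.

Finally, we determine the cost of stability when the parameters are bounded. Let $\mathcal G_d(X,R)$ be the subclass with $\|\Sigma^{-1}\|\le R$ and $\|\Sigma^{-1}\mu\|\le R$.

**Theorem 1.5 (Bounded parameters).** Fix $d\ge2$ and $\alpha\in(0,1)$, and let $R$ be large.

1. For every $X\subseteq[-1,1]^d$, the class $\mathcal G_d(X,R)$ has a $(3,\alpha)$-accurate $(m,0.91,L)$-list-globally-stable learner with $mL\le(\log^*R)^{O(1)}$.
2. For some open $X\subseteq[-1,1]^d$, every realizable $\alpha$-accurate $(m,0.91,L)$-list-globally-stable learner for $\mathcal G_d(X,R)$ has $mL=\Omega(\log^*R)$.

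For comparison, listing a parameter grid gives $L=R^{\Theta(1)}$. Our algorithms are not computationally efficient.

### 1.3 Paper organization

Section 2 collects background. Section 3 proves the lower bounds. Section 4 reduces agnostic list global stability to a rounding problem, which Section 5 solves. Section 6 discusses related work.

## 2 Preliminaries

An *exponential family with $p$ parameters* is a class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ of densities
$$f_\theta(x)=\exp(\langle\theta,T(x)\rangle-A(\theta))$$
with respect to a $\sigma$-finite measure, where $\Theta\subseteq\mathbb R^p$ is convex. The classes $\mathcal G_d(X)$ and $\mathcal G_d(X,R)$ have this form with $p=d(d+3)/2$. An *$r$-cover* of $\mathcal F$ is a subset that has a member within distance $r$ of each $f\in\mathcal F$. We take $\log^*$ to be at least $1$.

**Lemma 2.1.** If $\theta$ is a convex combination of $\theta_1,\dots,\theta_j\in\Theta$, then every $f\in\mathcal F$ satisfies $d_{\rm TV}(f,f_\theta)\le\sum_i d_{\rm TV}(f,f_{\theta_i})$.

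*Proof.* The function $A$ is convex, so $\log f_\theta(x)$ is concave in $\theta$. Hence $f_\theta\ge\min_i f_{\theta_i}$. Now use $d_{\rm TV}(f,f')=\int(f-f')_+$. ∎

The next lemma is the minimum distance estimator (Yatracos, 1985; Devroye and Lugosi, 2001). Appendix A recalls the proof.

**Lemma 2.2.** There is an estimator $\hat f$, with values in a fixed countable subset of $\mathcal F$, that uses $O((p+\log(1/\beta))/a^2)$ samples from an arbitrary distribution $g$ and satisfies, with probability at least $1-\beta$,
$$d_{\rm TV}(\hat f,f)\le2\,d_{\rm TV}(g,f)+a\quad\text{for all }f\in\mathcal F.$$

**Theorem 2.3 (Haussler, 1995).** Consider a family of events of VC dimension at most $v$ in a probability space. If all pairwise symmetric differences have probability at least $\gamma$, then the family has at most $e(v+1)(2e/\gamma)^v$ members.

A *string graph* is an intersection graph of path-connected subsets of the plane. Davies (2025, Theorem 1.2) proves that these graphs have Assouad–Nagata dimension at most two. We use the following special case.

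**Theorem 2.4 (Davies, 2025).** There is an absolute constant $D$ such that every countable string graph has a vertex coloring with three colors in which any two vertices joined by a monochromatic path are at graph distance at most $D$.

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in B]\le e^\varepsilon\Pr[\mathcal A(S')\in B]+\delta$ for all events $B$ and all datasets $S,S'$ differing in one entry.

## 3 Truncated Gaussians are not list globally stable

The proof of Theorem 1.2 has three steps.

**Step I.** We build a family of $n$-element sets, called windows, in a product of two trees. However the windows are colored with $n$ colors, some window can slide a long way without changing color.

**Step II.** We realize the uniform distributions on the windows, approximately, as truncated Gaussians. Each coordinate of the plane encodes one tree.

**Step III.** We turn a stable learner into a coloring. Along a monochromatic slide, one candidate must overlap every window, which is impossible.

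### 3.1 Windows in a product of two trees

In a rooted tree, write $u\preceq v$ if $u$ is an ancestor of $v$ or $u=v$.

**Lemma 3.1.** For every $n\ge2$ there are a finite rooted tree $\mathcal T$ with $\log^*|\mathcal T|=O(n)$, a set $V\subseteq\mathcal T\times\mathcal T$, and a family of $n$-element subsets of $V$, called *windows*, such that:

1. Every window has the form $B(u',w')=\{(u,w)\in V:u\preceq u',\ w\preceq w'\}$.
2. For every coloring of the windows with $n$ colors, there are distinct $z_1,\dots,z_{n^2}\in V$ such that all the sets $\{z_i,\dots,z_{i+n-1}\}$ are windows of one color.

*Proof.* Let $c$ be obtained from $n^3$ by applying $x\mapsto2^x$ a total of $n-1$ times. Put $H=c+2$ and $q=(c+1)^2$. Let $\mathcal T$ be the tree of words over $[q]$ of length at most $H$, so that $\preceq$ is the prefix order. Then $\log^*|\mathcal T|=O(n)$.

Let $V$ consist of the pairs $z=(u_z,w_z)$ of nonempty words that have total length $H$ and *end in the same letter*. Order $V$ by
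$$z\le z'\iff u_z\preceq u_{z'}\ \text{ and }\ w_{z'}\preceq w_z .$$
Let $G$ be the Hasse diagram of this order: there is an arc $z\to z'$ when $z<z'$ and no element lies strictly between them. The windows are the directed paths of $G$ with $n$ vertices.

**Property 1.** Every set $B(u',w')$ is a chain. Indeed, its first words are nested, its second words are nested, and their lengths sum to $H$. For a path $z_1\to\dots\to z_n$, the chain $B(u_{z_n},w_{z_1})$ contains the path. Comparing lengths shows that its least element is $z_1$ and its greatest is $z_n$. Nothing lies strictly between consecutive $z_i$, so the chain equals the path.

**The chromatic number of $G$ exceeds $c$.** Suppose $G$ has a proper $c$-coloring. For words with $|u|+|w|=H-1$, define
$$\Lambda(u,w)=\{z\in V:u_z\preceq u,\ w\preceq w_z\},$$
and let $I(u,w)\subseteq[c]$ be the set of colors of the maximal elements of $\Lambda(u,w)$.

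Now fix $u,w$ with $|u|+|w|=H-2$ and letters $a,b$. Clearly $\Lambda(u,wa)\subseteq\Lambda(ub,w)$. Moreover,
$$z\in\Lambda(u,wa),\quad z\le z'\in\Lambda(ub,w)\quad\Longrightarrow\quad z'\in\Lambda(u,wa)\ \text{ or }\ z'=(ub,wa).\tag{3.1}$$
To see this, note that $w_{z'}$ is a prefix of $w_z$ of length at least $|w|+1$, so $wa\preceq w_{z'}$. Also, either $u_{z'}\preceq u$ or $u_{z'}=ub$. We draw two conclusions.

- If $a\ne b$, then $(ub,wa)\notin V$. By (3.1), maximal elements of $\Lambda(u,wa)$ remain maximal in $\Lambda(ub,w)$. Hence $I(u,wa)\subseteq I(ub,w)$.
- The element $z^*=(ub,wb)$ lies in $V$ and is maximal in $\Lambda(ub,w)$. By (3.1), every maximal element of $\Lambda(u,wb)$ has an arc to $z^*$. Hence the color of $z^*$ lies in $I(ub,w)\setminus I(u,wb)$.

By the first conclusion, a color in $I(u,wb)\setminus I(ub,w)$ belongs to no $I(u,wa)$ with $a\neq b$. So each color lies in this difference for at most one $b$. Together with the second conclusion, this gives
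$$I(u,wb)\subsetneq I(ub,w)\quad\text{for all but at most $c$ letters $b$.}\tag{3.2}$$

Choose letters $b_1,\dots,b_{c+1}$ independently and uniformly. For $0\le i\le c+1$ put $I_i=I(b_1\cdots b_i,\ b_{c+1}\cdots b_{i+1})$. Conditioning on all letters except $b_i$, (3.2) shows that $I_{i-1}\subsetneq I_i$ fails with probability at most $c/q$. Since $c(c+1)<q$, some choice gives $c+1$ successive strict inclusions between subsets of $[c]$. This is a contradiction.

**Property 2.** We use the classical arc graph argument (Harner and Entringer, 1972; Linial, 1992). The vertices of $G_j$ are the directed paths of $G$ with $j$ vertices. There is an arc $P\to P'$ if $P$ and $P'$ are the first and last $j$ vertices of a path with $j+1$ vertices. Thus $G_1=G$, and each $G_j$ is acyclic.

Given a proper coloring of $G_{j+1}$, label $P\in G_j$ by the set of colors of its forward extensions by one vertex. If $P\to P'$, the color of $P\cup P'$ belongs to the label of $P$ and not to that of $P'$. Hence $\chi(G_j)\le2^{\chi(G_{j+1})}$. Since $\chi(G)>c$, we get $\chi(G_n)>n^3$.

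Suppose an $n$-coloring of $G_n$ has no monochromatic directed path with $n^2$ vertices. Label each vertex by its color and by the length of the longest monochromatic path starting there. This is a proper coloring with at most $n^3$ labels, a contradiction. So such a monochromatic path exists, and it gives $z_1,\dots,z_{n^2}$. ∎

### 3.2 Realizing windows by Gaussians

With suitable weights on the line, a univariate Gaussian can select all the ancestors of any given node of a tree. We apply this in both coordinates.

**Lemma 3.2.** In the setting of Lemma 3.1, there are disjoint open discs $D_z\subset\mathbb R^2$, for $z\in V$, with the following property. For every window $W$, some axis-aligned Gaussian conditioned on $Y=\bigcup_zD_z$ is within $1/(2n)$ of $\frac1n\sum_{z\in W}\mathrm{Unif}(D_z)$.

Moreover, all entries of $\Sigma^{-1}$ and $\Sigma^{-1}\mu$ have absolute value at most $1$, and $Y\subset(0,\ell_n)^2$ with $\log^*\ell_n=O(n)$.

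*Proof.* Identify the nodes of $\mathcal T$ with $1,\dots,M$ in depth-first preorder. Put $K=20nM$ and define
$$x_u=K^{3^u},\qquad \mathrm{Left}(v)=\{u<v:u\not\preceq v\},\qquad y_v=\sum_{u\in\mathrm{Left}(v)}\frac K{x_u}.$$
Then $0\le y_v\le1$. Subtrees are intervals in preorder, so $\mathrm{Left}(u)\subseteq\mathrm{Left}(v)$ whenever $u\le v$. Define
$$Q_v(s)=-y_vs-\frac{s^2}{Kx_v^2},\qquad E_v(u)=Q_v(x_u)+x_uy_u=-x_u(y_v-y_u)-\frac{x_u^2}{Kx_v^2}.$$

**Case 1: $u\preceq v$.** Every member of $\mathrm{Left}(v)\setminus\mathrm{Left}(u)$ exceeds $u$. Hence $0\le x_u(y_v-y_u)\le MK/x_u^2\le1/K$. Since $x_u\le x_v$, we get $-2/K\le E_v(u)\le0$.

**Case 2: $u\in\mathrm{Left}(v)$.** Here $y_v-y_u\ge K/x_u$, so $E_v(u)\le-K$.

**Case 3: $u>v$.** Here $x_u\ge x_v^3$, so $E_v(u)\le x_u(1-x_v/K)\le-K$.

For $z=(u,w)\in V$, let $D_z$ have center $(x_u,x_w)$ and area $\eta\exp(x_uy_u+x_wy_w)$, where $\eta>0$ is small. To the window $W=B(u',w')$ assign the Gaussian with density proportional to $\exp(Q_{u'}(s_1)+Q_{w'}(s_2))$.

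As $\eta\to0$, its conditional distribution on $Y$ comes arbitrarily close in total variation to the mixture of the distributions $\mathrm{Unif}(D_z)$ with weights proportional to
$$\omega_{(u,w)}=\exp\big(E_{u'}(u)+E_{w'}(w)\big).$$
By the three cases, $\omega_z\in[e^{-4/K},1]$ for $z\in W$, and $\omega_z\le e^{-K}$ otherwise. Therefore
$$\|\omega-\mathbf 1_W\|_1\le4n/K+M^2e^{-K}<1/4.$$
So the normalized weights are within $1/(4n)$ of the uniform distribution on $W$.

There are finitely many windows, so one small $\eta$ works for all of them. We also take $\eta$ small enough that all radii are below $1$. Then the discs are disjoint, and we can take $\ell_n=2x_M$. ∎

### 3.3 From a stable learner to a coloring

**Lemma 3.3.** In the setting of Lemma 3.1, let $U_z$, for $z\in V$, be distributions on pairwise disjoint sets, and put $U_W=\frac1n\sum_{z\in W}U_z$. Suppose that for every window $W$ the class $\mathcal F$ contains some $f_W$ with $d_{\rm TV}(f_W,U_W)\le1/n$. Then every realizable $\alpha$-accurate $(m,\rho,L)$-list-globally-stable learner for $\mathcal F$ satisfies
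$$mL>\rho^2(1-\alpha)\,n/18 .$$

*Proof.* Put $\gamma=1-\alpha$ and $J=\lfloor2L/\rho\rfloor+1\le3L/\rho$. If the conclusion fails, then $n\ge6Jm/(\rho\gamma)$. For a window $W$ and a distribution $h$, define the score
$$s_W(h)=\min\left\{\frac{\Pr_{S\sim f_W^m}[h\in\mathcal A(S)]}{\rho},\ \frac{1-d_{\rm TV}(h,f_W)}{\gamma}\right\}.$$
The score has three properties.

- For each $W$, some $h$ has $s_W(h)\ge1$, by Definition 1.1.
- At most $J-1$ distributions have $s_W(h)\ge1/2$, because the inclusion probabilities sum to at most $L$.
- If $W$ and $W'$ share $n-1$ elements, then $d_{\rm TV}(f_W,f_{W'})\le3/n$. Hence $|s_W(h)-s_{W'}(h)|\le3m/(n\rho\gamma)\le1/(2J)$.

Split $[1/2,1)$ into $J$ half-open intervals of length $1/(2J)$. Color $W$ by an interval that contains no value of $s_W$. This uses $J\le n$ colors.

Suppose $W$ and $W'$ share $n-1$ elements and both have color $[a,b)$. Then $s_W(h)\ge b$ implies $s_{W'}(h)\ge a$, and therefore $s_{W'}(h)\ge b$.

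Take $z_1,\dots,z_{n^2}$ from Lemma 3.1, and take $h$ with score at least $1$ at the first window. By the previous paragraph, $h$ has score at least $1/2$ at every window of this sequence. For each such window $W$, the distribution $h$ gives the set carrying $U_W$ mass at least
$$1-d_{\rm TV}(h,U_W)\ge\gamma/2-1/n.$$
The sequence contains $n$ disjoint windows. So $h$ has total mass at least $n\gamma/2-1\ge2$, a contradiction. ∎

**Proof of Theorem 1.2.** Let $d=2$. For $n\ge2$, choose pairwise disjoint open discs $\Delta_n\subset(-1,1)^2$ with centers $c_n$. Apply the map $x\mapsto c_n+s_nx$ to the set and the Gaussians that Lemma 3.2 gives for $n$. Call the resulting set $Y_n$.

The mass that each resulting Gaussian gives to $Y_n$ is positive and independent of $s_n$. Its mass outside $\Delta_n$ tends to zero with $s_n$. Choose $s_n$ so small that $Y_n\subset\Delta_n$ and, for every window, the second mass is at most $1/(2n)$ times the first.

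Let $X=\bigcup_nY_n$. Conditioning on $X$ instead of $Y_n$ changes each of these distributions by at most $1/(2n)$. So the axis-aligned members of $\mathcal G_2(X)$ satisfy the hypothesis of Lemma 3.3 for every $n$, and no learner exists.

For $d>2$, take the product of $X$ with $(-1,1)^{d-2}$, and the product of each Gaussian with $\mathcal N(0,I_{d-2})$. ∎

**Proof of Theorem 1.5, part 2.** Shrink the configuration of Lemma 3.2 by the factor $\ell_n$, and add coordinates as above. The set then lies in $[-1,1]^d$, and the Gaussians obey the parameter bound $\ell_n^2$. We can choose $n=\Omega(\log^*R)$ with $\ell_n^2\le R$. Now apply Lemma 3.3. ∎

**Proof of Corollary 1.3.** Suppose the expected number of flips is at most $b$ for every $g\in\mathcal G_d(X)$. Fix $g$ and let $S\sim g^n$. Let $\pi_i$ be the law of $\mathcal A(S)$ given the first $i$ samples.

Privacy gives $\pi_i(B)\le e^\varepsilon\pi_{i-1}(B)+\delta$ for all events $B$. Apply this to the countable set
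$$B_i=\{h:\pi_i(\{h\})>2e^\varepsilon\pi_{i-1}(\{h\})\}.$$
We get $\pi_i(B_i)\le\pi_i(B_i)/2+\delta$. Since $B_i$ is determined by the first $i$ samples, $\Pr[\mathcal A(S)\in B_i]\le2\delta$.

With probability at least $\frac12-2n\delta-\frac1{10}>0$, the output $h$ is within $\alpha$ of $g$, avoids every $B_i$, and is produced with at most $10b$ flips. In that event $\pi_n(\{h\})\ge2^{-10b}$, and hence
$$\pi_0(\{h\})\ge\rho:=2^{-10b}(2e^\varepsilon)^{-n}.$$
The number $\rho$ does not depend on $g$. So $\mathcal A$ is a realizable $\alpha$-accurate $(n,\rho,1)$-list-globally-stable learner, contradicting Theorem 1.2. ∎

## 4 From rounding to agnostic list global stability

We now show that in an exponential family, the only obstacle is the demand for *exact* repetition. The following definition isolates that demand.

**Definition 4.1 (Rounding).** A *$(\lambda,\alpha,L_0)$-rounding* of $\mathcal F$ is a map $\Phi$ from $\mathcal F$ to lists of at most $L_0$ distributions with the following property. For every $f\in\mathcal F$ there is an $h$ with $d_{\rm TV}(h,f)\le\alpha$ that belongs to $\Phi(f')$ for all $f'\in\mathcal F$ with $d_{\rm TV}(f',f)\le\lambda$.

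**Theorem 4.2.** Let $\lambda,\alpha\in(0,1/10]$. If an exponential family with $p$ parameters has a $(\lambda,\alpha,L_0)$-rounding, then it has a $(3,2\alpha)$-accurate $(m,0.91,L)$-list-globally-stable learner with
$$m=O\!\left(\frac{p}{\alpha^2\lambda^2}\right),\qquad L=L_0\cdot\lambda^{-O(p)}.$$

The difficulty is that $g$ may be much farther than $\lambda$ from $\mathcal F$. The samples may then reveal nothing about part of the best approximation $f^*$. We therefore aim for the normalized geometric mean of $f^*$ and a typical estimate. This density lies almost entirely under an envelope that the learner can compute, and only boundedly many separated densities fit under that envelope.

**Proof of Theorem 4.2.** Let $k=\lceil(400/\lambda)^2\rceil$. Run the estimator of Lemma 2.2, with $a=\alpha/2$ and $\beta=1/2$, on $k$ independent blocks of samples. Call the estimates $\hat f_1,\dots,\hat f_k$, and put
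$$\Psi=4\sqrt k\,\max_{1\le i\le k}\hat f_i,\qquad \mathcal F_\Psi=\Big\{f\in\mathcal F:\int(f-\Psi)_+\le\lambda/2\Big\}.$$
Let $\mathcal H$ be a maximal subset of $\mathcal F_\Psi$ with pairwise distances greater than $\lambda$. The learner outputs $\bigcup_{f\in\mathcal H}\Phi(f)$, together with one fixed dummy distribution as in AAL.

**List size.** The subgraphs $\{(x,t):0<t<f_\theta(x)\}$ are halfspaces in the variables $(T(x),\log t)$. So they have VC dimension at most $p+2$. Restrict them to the subgraph of $\Psi$, which has measure at most $4k^{3/2}$. For distinct $f,f'\in\mathcal H$, the restricted subgraphs differ on a set of measure
$$\int|\min(f,\Psi)-\min(f',\Psi)|\ge2\lambda-\lambda/2-\lambda/2=\lambda .$$
Theorem 2.3 gives $|\mathcal H|\le\lambda^{-O(p)}$.

**Stability and accuracy.** Let $\mathrm{OPT}=d_{\rm TV}(g,\mathcal F)$. If $\mathrm{OPT}\ge1/3$, the dummy distribution satisfies Definition 1.1. Otherwise, fix $f^*\in\mathcal F$ with $d_{\rm TV}(f^*,g)\le\mathrm{OPT}+\alpha/6$.

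For the analysis, draw one more independent estimate $\hat f_0$. For $0\le j\le k$, let $A_j$ be the set where $\hat f_j$ strictly exceeds all the other estimates. These sets are disjoint. By exchangeability and the Cauchy–Schwarz inequality,
$$\mathbb E\int_{A_0}\sqrt{f^*\hat f_0}\ \le\ \frac1{k+1}\,\mathbb E\int\sqrt{f^*\sum\nolimits_{j=0}^k\hat f_j}\ \le\ \frac1{\sqrt{k+1}}.$$
Outside $A_0$ we have $\sqrt{f^*\hat f_0}\le f^*/\sqrt k+\sqrt k\hat f_0\le f^*/\sqrt k+\Psi/4$. Therefore
$$\mathbb E\int\Big(4\sqrt{f^*\hat f_0}-\Psi\Big)_+\le\frac8{\sqrt k}.$$

With probability at least $1/2$, the estimate $\hat f_0$ is within $2\,\mathrm{OPT}+5\alpha/6$ of $f^*$. It is also independent of $\Psi$. Hence there is a *fixed* $f_0\in\mathcal F$ with
$$d_{\rm TV}(f_0,f^*)\le2\,\mathrm{OPT}+\frac{5\alpha}6\le\frac34,\qquad \mathbb E\int\big(4\sqrt{f^*f_0}-\Psi\big)_+\le\frac{16}{\sqrt k}.$$

Let $\tilde f=\sqrt{f^*f_0}\,/\int\sqrt{f^*f_0}$. This is the member of $\mathcal F$ whose parameter is the midpoint of the parameters of $f^*$ and $f_0$. Lemma 2.1 gives $d_{\rm TV}(\tilde f,f^*)\le d_{\rm TV}(f_0,f^*)$, so
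$$d_{\rm TV}(\tilde f,g)\le3\,\mathrm{OPT}+\alpha.$$

Also $\int\sqrt{f^*f_0}\ge\int\min(f^*,f_0)\ge1/4$, so $\tilde f\le4\sqrt{f^*f_0}$. By Markov's inequality, $\tilde f\notin\mathcal F_\Psi$ with probability at most $32/(\lambda\sqrt k)\le0.08$.

When $\tilde f\in\mathcal F_\Psi$, maximality gives a member of $\mathcal H$ within $\lambda$ of $\tilde f$. The output then contains the distribution $h$ that Definition 4.1 assigns to $\tilde f$. This $h$ depends only on $g$, and $d_{\rm TV}(h,g)\le3\,\mathrm{OPT}+2\alpha$. ∎

## 5 List globally stable learning of exponential families

It remains to construct roundings. Throughout this section we may assume $\alpha\le1/5$.

### 5.1 Families with two parameters

**Lemma 5.1.** If $p\le2$, then $\mathcal F$ has a $(\lambda,(4D+1)\lambda,3)$-rounding for every $\lambda>0$.

*Proof.* Let $e_1,e_2,\dots$ be dense in $\mathcal F$ (see Appendix A), and put $\Theta_i=\{\theta\in\Theta:d_{\rm TV}(f_\theta,e_i)<2\lambda\}$. By Lemma 2.1, $\Theta_i$ is star-shaped about a parameter of $e_i$. So the intersection graph of these sets is a countable string graph.

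Color it by Theorem 2.4, and choose one representative $e_j$ in each monochromatic component. Let $\Phi(f')$ list the representatives of the components of all $i$ with $d_{\rm TV}(f',e_i)<2\lambda$. These indices form a clique, so they meet at most three components.

Given $f$, choose $i$ with $d_{\rm TV}(f,e_i)<\lambda$, and let $h$ represent its component. Then $h\in\Phi(f')$ whenever $d_{\rm TV}(f,f')\le\lambda$. Adjacent vertices have centers within $4\lambda$ of each other, so $d_{\rm TV}(h,f)\le(4D+1)\lambda$. ∎

**Proof of Theorem 1.4.** Apply Lemma 5.1 with $\lambda=\alpha/(8D+2)$, and then Theorem 4.2. ∎

### 5.2 Families with a finite cover

**Theorem 5.2.** Suppose an exponential family with $p$ parameters has an $\alpha/(20p^2)$-cover of size $N$. Then it has a $(3,\alpha)$-accurate $(m,0.91,L)$-list-globally-stable learner with
$$m=\mathrm{poly}(p,1/\alpha,\log^*N),\qquad L=(2p\log^*N/\alpha)^{O(p)}.$$

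We round one coordinate at a time, as in the private optimization methods of Beimel et al. (2019) and Nissim et al. (2025). For one coordinate we use a deterministic list version of the heavy path recursion of Kaplan et al. (2020) and Cohen et al. (2023).

Call $y$ *interior* for a measure $\nu$ on a finite ordered set if $\min\operatorname{supp}\nu\le y\le\max\operatorname{supp}\nu$. All measures below are nonnegative and have mass at most $1$.

**Lemma 5.3.** For every $N$ there are an integer $1\le t=O(\log^*N)$ and a map $\mathrm{Sel}$ from measures on $[N]$ to subsets of $[N]$ of size $O(t^3)$ with the following property. Put $\kappa=1/(128t^2)$. Every $\nu$ of mass at least $1/2$ has an interior point that belongs to $\mathrm{Sel}(\nu')$ for all $\nu'$ with $\|\nu-\nu'\|_1\le\kappa$.

*Proof.* Pad the domain and view it as the leaves of a complete binary tree of depth $b$. We will repeatedly replace the domain by the set of depths $\{0,\dots,b\}$, padded again to a power of two. After some number $1\le t=O(\log^*N)$ of steps, at most four points remain. Put $\tau=1/(32t)$, so that $\kappa=\tau/(4t)$.

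A *$\tau$-pivot* of $\nu$ is either a leaf of mass at least $\tau$, or the rightmost leaf under the left child of a node whose two children both have mass at least $\tau$. Pivots are interior. There are at most $2/\tau$ of them, because the nodes of mass at least $\tau$ form a tree with at most $1/\tau$ leaves.

**The reduction.** The *heavy path* of $\nu$ descends from the root, always to the heavier child, with ties going left. Push $\nu$ forward by sending each leaf to the depth of its last ancestor on this path. Then remove mass $4\tau$ from the largest depths, and mass $4\tau$ from the smallest depths, stopping if no mass remains. Call the result $\nu^+$.

Let $a(\nu)$ be the part of the second removed mass that sits at depths where the heavy path turns right. For $\sigma\in(0,4\tau)$ and a depth $j$, take the node of depth $j+1$ on the heavy path. Define $\mathrm{Up}_\sigma(\nu,j)$ to be its leftmost leaf if $a(\nu)>\sigma$, and its rightmost leaf otherwise.

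**Analysis of one step.** Suppose $\nu$ has mass at least $1/4$ and no $\tau$-pivot, and $\|\nu-\nu'\|_1\le\kappa$. Let $j$ be interior for $\nu^+$. We claim:

1. $\|\nu^+-\nu'^+\|_1\le\kappa$ and $|a(\nu)-a(\nu')|\le2\kappa$.
2. $\mathrm{Up}_\sigma(\nu,j)$ is interior for $\nu$.
3. If $|\sigma-a(\nu)|>2\kappa$, then $\mathrm{Up}_\sigma(\nu',j)=\mathrm{Up}_\sigma(\nu,j)$.

Let $v$ be the first node on the heavy path of $\nu$ with mass below $3\tau$, and let $h$ be its depth. Each proper ancestor of $v$ has one child of mass below $\tau$ and one of mass above $2\tau$. So $\nu(v)>0$, and the heavy paths of $\nu$ and $\nu'$ agree down to $v$.

Both measures give $v$ mass below $4\tau$, so the first removal erases all depths from $h$ on. We may therefore cap the depths at $h$ before the removals. After capping, both measures are pushed forward by the same map. Neither a common pushforward nor a removal increases $\ell_1$ distance (Claim A.1). So the two measures are within $\kappa$ both before and after the second removal. This proves item 1.

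Since $j<h$, the node $w$ of depth $j+1$ lies on both heavy paths. With item 1, this proves item 3. The second removed mass lies at depths at most $j$. Hence $\nu$ has mass at least $a(\nu)$ to the left of $w$, mass at least $4\tau-a(\nu)$ to its right, and positive mass under $w$. This proves item 2.

**The list.** Put $\nu'_0=\nu'$ and $\nu'_{l+1}=(\nu'_l)^+$. Take every level $0\le i\le t$, every $(\tau/2)$-pivot $y$ of $\nu'_i$, and every $\sigma\in\{5\kappa,10\kappa,\dots,5(t+1)\kappa\}\subset(0,4\tau)$. Apply
$$\mathrm{Up}_\sigma(\nu'_{i-1},\cdot),\ \dots,\ \mathrm{Up}_\sigma(\nu'_0,\cdot)$$
to $y$ in this order. Include the result in $\mathrm{Sel}(\nu')$ if it is defined and lies in $[N]$. The list has at most $4(t+1)^2/\tau=O(t^3)$ elements.

Define $\nu_l$ from $\nu$ in the same way. Each $\nu_l$ has mass at least $1/2-8t\tau=1/4$. So $\nu_t$ has an atom of mass at least $1/16\ge\tau$. Let $i$ be the first level with a $\tau$-pivot, and let $y$ be such a pivot.

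Each of the at most $t$ numbers $a(\nu_l)$, for $l<i$, is within $2\kappa$ of at most one allowed $\sigma$. Fix a $\sigma$ farther than $2\kappa$ from all of them. These choices depend only on $\nu$.

By item 1, $\|\nu_l-\nu'_l\|_1\le\kappa$ for all $l\le i$, so $y$ is a $(\tau/2)$-pivot of $\nu'_i$. By items 2 and 3, the triple $(i,y,\sigma)$ produces the same interior point of $\nu$ for every $\nu'$. ∎

**Proof of Theorem 5.2.** Put $r=\alpha/(20p^2)$. Let $\Theta_0$ be a set of $N$ parameters for the cover, and let $\mathcal K$ be its convex hull. Take $t$ and $\kappa$ from Lemma 5.3.

**Step I. A distribution on the cover.** Given $f\in\mathcal F$, consider running Lemma 2.2 on samples from $f$, with $a=r$ and $\beta=\kappa/2$, and moving to a nearest cover element. Let $n$ be the sample size, and let $P_f$ be the resulting law on $\Theta_0$. Let $P_f^\circ$ be its restriction to $\{e:d_{\rm TV}(f_e,f)\le2r\}$, which has mass at least $1-\kappa/2$.

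Put $\lambda=\kappa/(4n)$. If $d_{\rm TV}(f,f')\le\lambda$, then
$$\|P_f^\circ-P_{f'}\|_1\le\kappa/2+2n\lambda=\kappa.\tag{5.1}$$

**Step II. An objective with convex sublevel sets.** For $\theta\in\mathcal K$, let $\varphi_f(\theta)$ be the least $s$ such that $\theta$ lies in the convex hull of $\{e\in\Theta_0:d_{\rm TV}(f_e,f)\le s\}$. This function takes finitely many values and has convex sublevel sets. It also satisfies
$$\min_{\mathcal K}\varphi_f\le r,\qquad|\varphi_f-\varphi_{f'}|\le d_{\rm TV}(f,f'),\qquad d_{\rm TV}(f,f_\theta)\le(p+1)\varphi_f(\theta).$$
The last inequality follows from Carathéodory's theorem and Lemma 2.1.

**Step III. The rounding.** For a prefix $y\in\mathbb R^i$, let $\mathcal K_y$ be the set of points of $\mathcal K$ whose first $i$ coordinates are $y$. Suppose $i<p$ and $\mathcal K_y\neq\emptyset$. For each $e\in\Theta_0$, fix a minimizer of $\varphi_{f_e}$ on $\mathcal K_y$, and let $z_y(e)$ be its $(i+1)$-th coordinate. The range of $z_y$ has at most $N$ elements, and we identify it in increasing order with an initial segment of $[N]$.

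To compute $\Phi(f')$, start with the empty prefix. For each current prefix $y$, apply $\mathrm{Sel}$ to the pushforward of $P_{f'}$ under $z_y$. Extend $y$ by every selected element of the range of $z_y$. After $p$ rounds, output $f_y$ for all the resulting vectors $y$. There are at most $O(t^3)^p$ of them.

Fix $f$. Given a prefix $y$, let $z$ be the interior point that Lemma 5.3 assigns to the pushforward of $P_f^\circ$ under $z_y$. By (5.1), $z$ is selected for every $f'$ within $\lambda$ of $f$.

There are $e,e'$ in the support of $P_f^\circ$ with $z_y(e)\le z\le z_y(e')$. Both $f_e$ and $f_{e'}$ are within $2r$ of $f$. So at both of their minimizers, $\varphi_f\le\min_{\mathcal K_y}\varphi_f+4r$. The segment between these minimizers meets $\mathcal K_{(y,z)}$, which gives
$$\min_{\mathcal K_{(y,z)}}\varphi_f\le\min_{\mathcal K_y}\varphi_f+4r .$$
After $p$ rounds we reach a vector $y$ that depends only on $f$ and satisfies
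$$d_{\rm TV}(f,f_y)\le(p+1)(4p+1)r\le\alpha/2.$$

Thus $\Phi$ is a $(\lambda,\alpha/2,O(t^3)^p)$-rounding with $1/\lambda=\mathrm{poly}(p,t,1/\alpha)$. Theorem 4.2 completes the proof. ∎

**Proof of Theorem 1.5, part 1.** On $[-1,1]^d$, the sufficient statistics $x_i$ and $x_ix_j$ have absolute value at most $1$. Hence $|\log(f_\theta/f_{\theta'})|\le2\|\theta-\theta'\|_1$, and so $d_{\rm TV}(f_\theta,f_{\theta'})\le2\|\theta-\theta'\|_1$. The required cover therefore has size $O_{d,\alpha}(R^p)$. Apply Theorem 5.2. ∎

Taking the union of independent runs raises the success probability $0.91$ to any $1-\beta$. The mixture theorem of AAL then gives list globally stable learners for $k$-mixtures of the classes in Theorems 1.4 and 5.2.

## 6 More on related work

Daskalakis et al. (2018) gave efficient estimators for truncated Gaussians, and Zampetakis and Zhou (2025) used truncation for private estimation of exponential families. Those algorithms rely on the truncation set having non-negligible mass. We make no such assumption, and the Gaussians in our lower bound give $X$ very small mass.

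Kříž and Nešetřil (1991) constructed two-dimensional posets whose Hasse diagrams have large chromatic number. Pach and Tomon (2019) studied the chromatic number of Hasse diagrams with unique directed paths. Lemma 3.1 needs unique paths together with an embedding in a product of two trees. Its poset is a subset of a butterfly network, whose connection with orthogonal range problems was used by Pătraşcu (2011).

Ramsey arguments also give the $\log^*$ lower bound for privately learning thresholds (Alon et al., 2022). There the obstruction rules out privacy and stability together. Ours rules out stability for a class that is privately learnable.

### 6.1 Discussion on stability

Topological lower bounds on global stability were developed by Chase et al. (2023) and Dixon et al. (2023). The closest earlier separation that we know is due to Blondal et al. (2025). They show that the list replicability number of large-margin halfspaces grows with the dimension, although this partial concept class is privately learnable with dimension-free sample complexity. In Theorem 1.2, the number of parameters stays at four.

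Canonne et al. (2025) studied the number of random bits needed for privacy. Hopkins and Moran (2025) related it tightly to global stability, assuming that $\varepsilon$ is at most about $1/\sqrt{n\log n}$ in one direction. Corollary 1.3 uses a cruder form of their connection that holds for every $\varepsilon$. Its proof reveals one sample at a time, as in the max-information bound of Rogers et al. (2016).

Our results decide, in every dimension, whether all truncated Gaussian classes are list globally stable. For general exponential families, two parameters always allow stability and four may not. We leave open the case of three parameters, as well as the exact exponent in Theorem 1.5.

## A Additional facts

**Proof of Lemma 2.2.** Fix $f_{\theta_0}\in\mathcal F$. Each ratio $f_\theta/f_{\theta_0}$ is a function of $T$. So $\mathcal F$ embeds in $L^1$ of a Borel probability measure on $\mathbb R^p$, and it has a countable dense subset.

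Let $\|\cdot\|_*$ be the largest absolute measure of a set $\{x:\langle c,T(x)\rangle>b\}$. These sets have VC dimension at most $p+1$. By uniform convergence, the empirical distribution $\hat g$ satisfies $\|\hat g-g\|_*\le a/3$ with probability at least $1-\beta$. For $f,f'\in\mathcal F$, the set $\{f>f'\}$ has this form, so $d_{\rm TV}(f,f')=\|f-f'\|_*$.

Choose $\hat f$ in the dense subset with $\|\hat f-\hat g\|_*\le\inf_{f\in\mathcal F}\|f-\hat g\|_*+a/3$. Then every $f\in\mathcal F$ satisfies
$$d_{\rm TV}(\hat f,f)\le2\|f-\hat g\|_*+a/3\le2\,d_{\rm TV}(f,g)+a.\qquad∎$$

**Claim A.1.** For a measure $\nu$ on a finite ordered set, let $\mathrm{Tr}(\nu)$ be obtained by removing mass $s$ from the top, or all the mass if there is less. Then $\|\mathrm{Tr}(\nu)-\mathrm{Tr}(\nu')\|_1\le\|\nu-\nu'\|_1$. The same holds for removal from the bottom.

*Proof.* We have $\mathrm{Tr}(\nu)(j)=\min\{\nu(j),(\nu(\{i\ge j\})-s)_+\}$. This is monotone in $\nu$ and has total mass $(\|\nu\|_1-s)_+$. Writing $\vee$ and $\wedge$ for the pointwise maximum and minimum,
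$$\|\mathrm{Tr}(\nu)-\mathrm{Tr}(\nu')\|_1\le\|\mathrm{Tr}(\nu\vee\nu')\|_1-\|\mathrm{Tr}(\nu\wedge\nu')\|_1\le\|\nu\vee\nu'\|_1-\|\nu\wedge\nu'\|_1=\|\nu-\nu'\|_1.\qquad∎$$
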